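# Optimal synchronisation to a limit cycle with a large bounded force

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ríos-Monje, Plata, Guéry-Odelin and Prados found the least non-conservative work that brings the van der Pol oscillator to its limit cycle in a time $t_f$, for unbounded forces and for paths that avoid the region of negative damping. We bound the force by $K$ and drop the restriction on the path. For each damping constant $\mu>0$, initial point $(x_0,v_0)$ and time $t_f>0$, the minimum is $-\frac{\sqrt{210}}{27}\mu Kt_f+\mu\Phi(x_0)\sqrt K+O(1)$ as $K\to\infty$, where $\Phi\ge0$ is given by a parameter-free variational problem. In this limit the optimal final position tends to $\pm\sqrt{35/24}$ and, outside two short transients, the optimal force alternates between $K$ and $-K$. The three-stage protocol anticipated by those authors is thus not globally optimal for large $K$. We prove that it is optimal, for large $K$, among paths that start inside the dissipative region and stay there, and we compute the $1/K$ correction to its work. For $|x_0|>\sqrt3$ we also derive a speed limit valid for all $K$ and all paths. The results extend to smooth symmetric Liénard oscillators whose damping increases with $|x|$.

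> **A self-sustained oscillator loses energy at large displacements and gains it at small ones. A controller that must bring it to its limit cycle by a deadline can go there directly, or can first visit the region where energy is supplied. We show that a strong enough controller always does better with the visit, whatever the starting point. It spends almost all the available time shaking the oscillator at one particular amplitude, and joins the limit cycle at the last moment. We determine this amplitude and the energy gained in the limit of strong forces.**

## I. Introduction

Reaching a limit cycle in finite time is an instance of the swift state-to-state transformations reviewed in Ref. [1]. Impens and Guéry-Odelin [2] built such shortcuts for the driven van der Pol oscillator,
$$\ddot x+\mu(x^2-1)\dot x+x=F(t).\tag{1}$$
Ríos-Monje, Plata, Guéry-Odelin and Prados [3] then minimised the non-conservative work $W_{\rm nc}$ of the shortcut. They allowed impulsive forces and confined the path to the dissipative region $|x|\ge1$. Their main result is the sharp speed limit
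$$W_{\rm nc}\ge\frac{\mu\Delta^2}{t_f},\qquad \Delta=\big[g(|x_0|)-g(x_m)\big]_+ ,\tag{2}$$
where $g'(x)=\sqrt{x^2-1}$, $x_m$ is the amplitude of the limit cycle, and $y_\pm=\max(\pm y,0)$. (Equation (32) of Ref. [3] has an extra factor $1/4$; its Eqs. (23) and (25) give the form written here.)

Two questions remain after that work. One concerns paths that start in, or cross, the active region $|x|<1$. The other is the effect of a bound $|F|\le K$. The authors pose the latter as an open problem, and for large $K$ they expect three stages: a short arc with $F=\pm K$, an Euler–Lagrange arc, and another short arc with $F=\pm K$. Their later paper [4] treats bounded forces, but minimises the connection time rather than the work.

We answer both questions for large $K$. Our main result is that, for any fixed $\mu>0$, $t_f>0$ and initial point, the minimum over all paths is
$$W_{\rm nc}^{\min}=-\frac{\sqrt{210}}{27}\,\mu Kt_f+\mu\Phi(x_0)\sqrt K+O(1),\qquad K\to\infty,\tag{3}$$
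with $\Phi$ defined in Eq. (24). We also find the limiting endpoint and the form of the optimal force. The three-stage picture turns out to be right for confined paths and wrong for unconfined ones. When $K$ or $Kt_f^2$ is not large, we obtain only a lower bound on the work.

Several ideas come from earlier work. Artstein and Bright [5] showed that periodic solutions suffice for general infinite-horizon control problems in the plane. Splitting a cost into a mean rate, a boundary term and a non-negative excess is standard in infinite-horizon and turnpike theory [6,7], and two-term expansions around a steady optimum appear in Ref. [8]. Our chains of turning points resemble Frenkel–Kontorova chains [9]. Bao [10] found work unbounded below, and its regularisation by constraints, for non-reciprocal Brownian particles. The main new step here is a sharp inequality for one half-oscillation, which identifies the optimal periodic motion.

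Section II sets up the problem. Sections III A and III B treat confined paths and the speed limit for arbitrary $K$. Sections III C–III F derive the global minimum, which is stated in Sec. III G and discussed in Sec. III H. Section IV covers the Liénard equation and the total work, and Sec. V concludes. Two estimates are proved in the appendices.

## II. Model

We write the driven equation as
$$\ddot x+\mu h(x)\dot x+V'(x)=F(t),\qquad |F(t)|\le K,\tag{4}$$
with $\mu>0$, $F$ measurable, $h=x^2-1$ and $V=x^2/2$. We keep the symbols $h$ and $V$ because, apart from explicit values and Sec. III H, only the following properties are used.

**(H)** The functions $h$ and $V$ are even and $C^\infty$, with $h'>0$ and $V'>0$ for $x>0$. The function $h$ has a positive zero $b$, and $V\to\infty$ at infinity.

Put $\xi(x)=\int_0^xh$ and, for $x\ge b$, $g(x)=\int_b^x\sqrt h$. The function $\xi$ has one positive zero $a>b$. For the van der Pol oscillator, $b=1$ and $a=\sqrt3$.

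By Liénard's theorem [11], the undriven equation has a unique limit cycle $\Gamma$, which is symmetric about the origin. Its amplitude satisfies $x_m>a$. Indeed, along free motion $(\dot x+\mu\xi)^2/2+V$ has derivative $-\mu\xi V'$, which is positive for $0<|x|<a$.

A solution of Eq. (4) is *admissible* if it starts at $(x_0,v_0)$ and its final point $(x_f,v_f)$, at time $t_f$, lies on $\Gamma$. We minimise
$$W_{\rm nc}=\mu\int_0^{t_f}h(x)\dot x^2\,dt.\tag{5}$$

A minimiser exists whenever an admissible path does. The energy $E=\dot x^2/2+V$ obeys $\dot E\le K|\dot x|+\mu|h(0)|\dot x^2$, so $x$, $\dot x$ and $\ddot x$ are bounded for given $K$ and $t_f$. A minimising sequence therefore has a subsequence that converges in $C^1$, with weak-\* convergent forces. The same holds under the constraint $x\ge b$.

The constants $C$, and those implied by $O(\cdot)$, may depend on $h,V,\mu,x_0,v_0$ but not on $K$. In Secs. III C–III G they do not depend on $t_f$ either. A *bang* is an arc on which $F\equiv K$ or $F\equiv-K$.

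## III. Minimisation of the non-conservative work

### A. Paths confined to the dissipative region

Fix $x_0>b$ and $t_f$, impose $x\ge b$, and let $K$ be large. As in Ref. [3], we use the coordinate $q=g(x)$. Then
$$\frac{W_{\rm nc}}\mu=\frac{(q_f-q_0)^2}{t_f}+\int_0^{t_f}z^2\,dt,\qquad z=\dot q-\frac{q_f-q_0}{t_f}.\tag{6}$$
Since $|q_f-q_0|\ge\Delta$, this gives Eq. (2).

Let $\hat x=\min(x_0,x_m)$, and choose $(\hat x,\hat v)\in\Gamma$ with $|\hat v|$ as small as possible. Define
$$\mathcal R=\frac{\big|\sqrt{h(x_0)}\,v_0+\Delta/t_f\big|^3}{\sqrt{h(x_0)}}+\frac{\big|\sqrt{h(\hat x)}\,\hat v+\Delta/t_f\big|^3}{\sqrt{h(\hat x)}}.\tag{7}$$

*Upper bound.* Fix $0<\varsigma<1$, and let $\dot q$ be continuous with three linear pieces. It goes from $\sqrt{h(x_0)}\,v_0$ to a constant $k$ with slope $\pm\varsigma K\sqrt{h(x_0)}$, stays at $k$, and then goes to $\sqrt{h(\hat x)}\,\hat v$ with slope $\pm\varsigma K\sqrt{h(\hat x)}$. By continuity, some $k=-\Delta/t_f+O(1/K)$ gives $x_f=\hat x$. The force is $\ddot q/\sqrt h+O(1)$, so the path is admissible for large $K$. It has $\int z^2=(\mathcal R+o(1))/(3\varsigma K)$.

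*Lower bound.* By Eq. (6), a minimiser now has $\int z^2=O(1/K)$ and $x_f\to\hat x$. Hence $q$ converges uniformly to a linear function, and $x$ stays in a fixed compact subset of $(b,\infty)$.

Its velocity is also bounded. To climb from $\nu/2$ to a large fixed level $\nu$, the speed needs a time at least $\nu/(4K)$. This contributes at least $\nu^3/(CK)$ to $\int z^2$, which is impossible for large enough $\nu$.

It follows that $|\dot z|\le K\sqrt{h(x)}+C$. A window of length $O(1/K)$ at each end then contributes at least $(|z|^3/\sqrt h-o(1))/(3K)$ to $\int z^2$, with $z$ and $h$ evaluated at that end. Every limit point of $(x_f,v_f)$ lies on $\Gamma$ and has position $\hat x$, and its velocity is zero if $\Delta>0$. Thus $\int z^2\ge(\mathcal R-o(1))/(3K)$.

*Form of the force.* The constraint $x\ge b$ is inactive. Pontryagin's principle for fixed endpoints [12] gives a constant $p_0\ge0$ and momenta $p_1,p_2$, not all zero, such that $F=K\operatorname{sgn}p_2$ almost everywhere on $\{p_2\ne0\}$ and
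$$\dot p_1=(\mu h'\dot x+V'')p_2+p_0h'\dot x^2,\qquad \dot p_2=-p_1+\mu hp_2+2p_0h\dot x.\tag{8}$$
Eliminating $p_1$,
$$\ddot p_2-\mu h\dot p_2+V''p_2=p_0\,(2h\ddot x+h'\dot x^2).\tag{9}$$

On a component of $\{p_2\ne0\}$, the acceleration has the sign of $p_2$ and size at least $K/2$. The component therefore has length $O(1/K)$, and on it the right side of Eq. (9) times $p_2$ is non-negative. If $p_2$ vanished at both ends, integration by parts would give $\int\dot p_2^2\le C\int p_2^2$. This contradicts Poincaré's inequality on such a short interval.

So $p_2\equiv0$ outside an initial and a final window. Between them, $p_0=0$ would force $p_1=0$, and all multipliers would vanish. Hence $p_0>0$, and Eq. (9) reduces to the Euler–Lagrange equation of Ref. [3]. Letting $\varsigma\to1$, we have proved the following.

**Result 1.** *Fix $x_0>b$, $v_0$ and $t_f>0$. For all large $K$, every minimiser among admissible paths in $x\ge b$ consists of a bang, an arc with $2h\ddot x+h'\dot x^2=0$, and a bang. Each bang lasts $O(1/K)$ and may be absent. The work is*
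$$\frac{\mu\Delta^2}{t_f}+\frac{\mu\mathcal R}{3K}+o(1/K).\tag{10}$$

### B. Speed limit for unconfined paths

From now on the path is unrestricted. Let $\zeta=\xi$ on $[-a,a]$ and $\zeta=0$ elsewhere. This function is Lipschitz. Differentiating $U=\zeta(x)\dot x+\mu\zeta(x)^2/2$ along Eq. (4) gives the identity
$$\frac{W_{\rm nc}}\mu=\int_{|x|>a}h\dot x^2\,dt+\big[U\big]_0^{t_f}+\int_0^{t_f}\zeta\,(V'-F)\,dt.\tag{11}$$
For $|x_0|>a$, define
$$M_K=\max_{[0,a]}|\xi|\,(K+V'),\qquad B=-\min_\Gamma U,\qquad \Delta_a=g(|x_0|)-g(a).$$

A path that never reaches $|x|=a$ obeys Eq. (2). If it first reaches $|x|=a$ at time $t_a$, then Eq. (11) and the Cauchy–Schwarz inequality give
$$W_{\rm nc}/\mu\ge\Delta_a^2/t_a-B-M_K(t_f-t_a).$$
Minimising over $0<t_a\le t_f$ yields the next result.

**Result 2.** *Let $|x_0|>a$. For all $K$ and $t_f$, every admissible path satisfies*
$$\frac{t_fW_{\rm nc}}\mu\ge\min\Big\{\Delta^2,\ \Delta_a^2-Bt_f-\big(t_f\sqrt{M_K}-\Delta_a\big)_+^2\Big\}.\tag{12}$$

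### C. Cost of a single stroke

To study large $K$, put $\epsilon=K^{-1/2}$, $\tau=t/\epsilon$ and $u=F/K$. With $x'=dx/d\tau$,
$$x''+\epsilon\mu h(x)x'+\epsilon^2V'(x)=u,\quad |u|\le1,\qquad W_{\rm nc}=\mu\sqrt K\int_0^{\tau_f}hx'^2\,d\tau.\tag{13}$$
We call a solution an *$\epsilon$-path*. Thus a $0$-path is any motion with $|x''|\le1$. A *stroke* is a piece of path that starts and ends at rest and has $x'\neq0$ in between. By reflection, it suffices to study strokes that move to the right.

**The limit $\epsilon=0$.** The stroke from $-r$ to $r$ with $x''=-\operatorname{sgn}x$ lasts $2\sqrt{2r}$. Since $\int hx'^2=-\int\xi x''$, the mean of $-hx'^2$ over this stroke is
$$P(r)=-\int_0^1\xi\big(r(1-y^2)\big)\,dy.\tag{14}$$
By (H), $P'(0)>0$, $P''<0$ for $r>0$, and $P\to-\infty$. So $P$ has a unique maximiser $A$, and $\lambda=P(A)>0$. For the van der Pol oscillator,
$$P(r)=\frac23r-\frac{16}{105}r^3,\qquad A=\sqrt{\frac{35}{24}},\qquad\lambda=\frac{\sqrt{210}}{27}.\tag{15}$$

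The condition $P'(A)=0$ reads $\int_0^Ah\omega\,dx=0$, with the increasing weight $\omega=x/\sqrt{A-x}$. Hence $A>b$ and $\omega(b)\xi(A)=\int_0^Ah\,[\omega(b)-\omega]\,dx<0$. This shows that $b<A<a<x_m$.

On any stroke with speed $v(x)$,
$$\int(hx'^2+\lambda)\,d\tau=\int(hv+\lambda/v)\,dx.$$
On a stroke of a $0$-path from $m-\ell$ to $m+\ell$, we have $v^2\le2(\ell-|x-m|)$. Its cost is therefore at least
$$f(\ell,m)=\int_{-\ell}^{\ell}L\big(m+y,\sqrt{2(\ell-|y|)}\big)\,dy,\qquad L(x,w)=\min_{0<v\le w}\Big[h(x)v+\frac\lambda v\Big].\tag{16}$$
Appendix A proves that
$$f(\ell,m)>0\ \text{ for }\ \ell>0,\ (\ell,m)\ne(A,0),\qquad \max_{0\le x\le A}2(A-x)h(x)<\lambda.\tag{17}$$

**Two-bang strokes.** Let $(r,s,\epsilon)$ be near $(A,A,0)$, allowing $\epsilon<0$ for the moment. The arc with $u=1$ leaving $(-r,0)$ and the arc with $u=-1$ arriving at $(s,0)$ cross transversally near $(0,\sqrt{2A})$. They form the *two-bang stroke* with amplitudes $(r,s)$.

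By the implicit function theorem, its duration $T$ and its integral $J=\int hx'^2$ are smooth in $(r,s,\epsilon)$. At $\epsilon=0$, $T=2\sqrt{r+s}$. The map $x(\tau)\mapsto-x(T-\tau)$ shows that $T$ and $J$ are invariant under $(r,s,\epsilon)\mapsto(s,r,-\epsilon)$.

On the diagonal $r=s$, the function $-J/T$ is thus even in $\epsilon$, and it equals $P$ at $\epsilon=0$. It has a non-degenerate local maximum $\lambda_\epsilon=\lambda+O(\epsilon^2)$ at a point $A_\epsilon=A+O(\epsilon^2)$. At $(A_\epsilon,A_\epsilon)$, the function $J+\lambda_\epsilon T$ vanishes and has a gradient of the form $\beta_\epsilon(-1,1)$. Symmetry gives $\beta_0=0$, so $\beta_\epsilon=O(\epsilon)$. Therefore
$$c_\epsilon(r,s)=J+\lambda_\epsilon T-\beta_\epsilon(s-r)\tag{18}$$
vanishes there together with its gradient.

In the variables $\ell=(r+s)/2$ and $m=(s-r)/2$, the function $c_0$ is even in $m$. Its Hessian at $(\ell,m)=(A,0)$ is diagonal, with positive entries $-2\sqrt{2A}\,P''(A)$ and $2\int_0^Ah'(x)[2(A-x)]^{-1/2}dx$.

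Fix a small $\delta$ with $A-\delta>b$, and put $d^2=(r-A_\epsilon)^2+(s-A_\epsilon)^2$. For $|r-A|,|s-A|\le\delta$ and small $\epsilon\ge0$, Taylor's formula with integral remainder gives
$$\frac{d^2}C\le c_\epsilon\le Cd^2,\qquad|\nabla c_\epsilon|\le Cd,\qquad|c_\epsilon-c_0|\le C\epsilon\min(c_\epsilon,c_0)+C\epsilon^2.\tag{19}$$
By Eq. (17), we may also assume that the speed $\bar v(x)$ of these two-bang strokes satisfies $h\bar v^2\le\lambda_\epsilon-\gamma$, for a fixed $\gamma>0$.

**Principal strokes.** Call a stroke *principal* if it runs from $\mp r$ to $\pm s$ with $|r-A|,|s-A|\le\delta$. Its speed satisfies $v\le\bar v$. To see this, write the equation as $dv/dx=(u-\epsilon^2V')/v-\epsilon\mu h$. Compare $v$ forwards with the arc $u=1$ from $-r-\varsigma$, and backwards with the arc $u=-1$ to $s+\varsigma$, and let $\varsigma\downarrow0$.

Its *delay* $\sigma=\int(1/v-1/\bar v)\,dx$ is thus non-negative, and it vanishes only for the two-bang stroke. The identity
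$$\Big(hv+\frac{\lambda_\epsilon}v\Big)-\Big(h\bar v+\frac{\lambda_\epsilon}{\bar v}\Big)=(\lambda_\epsilon-hv\bar v)\Big(\frac1v-\frac1{\bar v}\Big)$$
gives
$$\int(hx'^2+\lambda_\epsilon)\,d\tau-\beta_\epsilon(s-r)\ge c_\epsilon(r,s)+\gamma\sigma.\tag{20}$$

**Other strokes.** Appendix B shows that, for small $\epsilon\ge0$ and after decreasing $\gamma$, every other stroke satisfies
$$\int(hx'^2+\lambda_\epsilon)\,d\tau\ge2\gamma D,\qquad D=\int(1+h_+x'^2)\,d\tau.\tag{21}$$
Note that $D$ is at least the duration, and also at least $2\int\sqrt{h_+}\,|dx|$.

### D. Cost of reaching the optimal oscillation

Let $\psi(x)$ be the point of $[A-\delta,A+\delta]$ nearest to $|x|$. For an $\epsilon$-path from rest at $y_0$ to rest at $y_1$, define the *excess*
$$\mathcal E=\int(hx'^2+\lambda_\epsilon)\,d\tau-\beta_\epsilon\big[\psi(y_1)-\psi(y_0)\big].\tag{22}$$
It is additive under concatenation.

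Such a path has finitely many principal strokes. The *remainder* consists of at most countably many other strokes and the set $\{x'=0\}$. On each of these strokes $\psi$ changes by at most $CD$, because $h>0$ on $[A-\delta,A+\delta]$. Summing Eqs. (20) and (21), we obtain for small $\epsilon\ge0$
$$\mathcal E\ge\sum_{j}\big[c_\epsilon(r_j,s_j)+\gamma\sigma_j\big]+\gamma D_{\rm rem}\ge0.\tag{23}$$
Here $j$ labels the principal strokes, and $D_{\rm rem}$ is the integral $D$ over the remainder.

The cost of reaching the amplitude $A$ is
$$\Phi(y)=\inf\Big\{\int(hx'^2+\lambda)\,d\tau:\ |x''|\le1,\ \text{from rest at }y\text{ to rest at }\pm A\Big\},\tag{24}$$
where the duration is free. It does not depend on $\mu$ or $V$. Since $0$-paths are reversible, $|\Phi(y_0)-\Phi(y_1)|$ is at most the excess of any rest-to-rest $0$-path joining $y_0$ and $y_1$. On bounded sets,
$$|\Phi(y_0)-\Phi(y_1)|\le C|y_0-y_1|^{1/2},\qquad \frac{(|y|-A)^2}C\le\Phi(y)\le C(|y|-A)^2.\tag{25}$$

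The two upper bounds follow by using a single stroke. For the lower bound, take a competitor with $\mathcal E\le\Phi(y)+1$. Consider its part before the first principal stroke, or all of it if there is none. By Eq. (23), this part lasts at most $\mathcal E/\gamma$, so it moves at most $\mathcal E^2/\gamma^2$. By Eq. (19), it ends within $C\sqrt{\mathcal E}$ of $\pm A$. Hence $\big||y|-A\big|\le C\sqrt{\mathcal E}$.

We also need to pass between the parameter values $0$ and $\epsilon$.

**Transfer.** *Take a rest-to-rest path for one of these values, with starting point and excess bounded by a fixed constant, and with at most $n\le1/\epsilon$ principal strokes. There is a rest-to-rest path for the other value, with the same endpoints, whose excess is larger by at most $C\epsilon$. Both paths last at most $C(n+1)$.*

Indeed, Eq. (23) bounds $D_{\rm rem}$ and the total delay. This gives the bound on the duration and, since $g\to\infty$, a bound on $|x|$. Then $|x''|\le2+|x'|$, so the speed on the remainder is bounded by Gronwall's inequality, and $|x''|\le1+C\epsilon$ there.

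Slow the remainder down by a factor $1+C'\epsilon$, with $C'$ large. It then obeys the force bound for either parameter value, and its excess changes by $O(\epsilon)$. Replace each principal stroke by the two-bang stroke with the same amplitudes for the new parameter value. By Eqs. (19) and (20), this adds at most $C\epsilon+Cn\epsilon^2$ to the excess, which proves the claim.

### E. Matching bounds and the variable endpoint

For an admissible path, write
$$W_{\rm nc}=-\mu K\lambda_\epsilon t_f+\mu\sqrt K\,I,\qquad I=\int_0^{\tau_f}(hx'^2+\lambda_\epsilon)\,d\tau.\tag{26}$$
Assume that $\eta=\epsilon+1/\tau_f$ is small. Let $n_*=\lfloor\alpha/\eta\rfloor$, where $\alpha\in(0,1]$ is a small constant.

The scaled velocities at the initial point and on $\Gamma$ are $O(\epsilon)$. Each such point is joined to a state of rest, in either direction of time, by a bang of duration $O(\epsilon)$ and displacement $O(\epsilon^2)$. These *short bangs* contribute $O(\epsilon)$ to $I$. By Eq. (25), they change $\Phi$ by $O(\epsilon)$.

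**Upper bound.** Start with a short bang, which ends at rest at some $y_0$. Choose a $0$-path from $y_0$ to $\pm A$ with excess at most $\Phi(y_0)+\eta$. Append $n_*$ two-bang strokes between $\pm A$, which add no excess.

By Eq. (23), one of the first $n_*$ principal strokes has $c_0\le C/n_*$. Cut the path at the end of that stroke, whose final amplitude is $\rho_1=A+O(\sqrt\eta)$. Transfer gives an $\epsilon$-path with excess at most $\Phi(x_0)+C\eta$. It lasts at most $\tau_f/2$ if $\alpha$ is small.

Since $A<x_m$, some point of $\Gamma$ has position $A$. A short bang reaches it from rest at a point $\rho_2=A+O(\epsilon^2)$, and the mirror bang reaches $\Gamma$ from $-\rho_2$. We shall finish with one of these.

The time left to fill lies between $\tau_f/3$ and $\tau_f$. We use a chain of two-bang strokes with successive amplitudes $\rho_1,\rho,\dots,\rho,\rho_2$. Its duration is
$$T(\rho_1,\rho)+N\,T(\rho,\rho)+T(\rho,\rho_2).$$
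Choose $N$ so that for $\rho=A_\epsilon$ this differs from the required time by $O(1)$. Both amplitude derivatives of $T$ are bounded below by a positive constant, so some $\rho=A_\epsilon+O(1/N)$ matches the time exactly. By Eq. (19), the chain has excess $O(\eta+1/N)=O(\eta)$. The resulting path is admissible, and
$$\min I\le\Phi(x_0)+C\eta.\tag{27}$$

**Lower bound.** Take any admissible path with $I\le\Phi(x_0)+C\eta$. Extend it to rest at both ends by short bangs. The extended path has excess $I+O(\epsilon)$, which is bounded. By Eq. (23), it has at least $\tau_f/C$ principal strokes, hence more than $2n_*$ if $\alpha$ is small.

Let $1\le n\le n_*$. One of the first $n$ principal strokes has $c_\epsilon\le C/n$, and so does one of the last $n$. Cut at the end of the former and at the start of the latter. This splits the path into a head, a middle and a tail, and the middle lies within $[0,\tau_f]$.

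At both cuts $\Phi\le C/n$, by Eqs. (19) and (25). Transferring the head and the tail to $0$-paths shows that their excesses are at least $\Phi(x_0)-C(\epsilon+1/n)$ and $\Phi(x_f)-C(\epsilon+1/n)$, respectively. Therefore
$$I\ge\Phi(x_0)+\Phi(x_f)+\mathcal E_{\rm mid}-C(\epsilon+1/n).\tag{28}$$

With $n=n_*$, Eqs. (27) and (28) give $\min I=\Phi(x_0)+O(\eta)$. They also give $\Phi(x_f)\le C\eta$, so that $|x_f|=A+O(\sqrt\eta)$ by Eq. (25).

### F. Optimal path and force

Now apply Eq. (28) to a minimiser, with $n$ a large constant. The head and the tail last at most $Cn$, and
$$\mathcal E_{\rm mid}\le e:=C(\eta+1/n).$$
We make $e$ as small as needed by choosing first $n$ large and then $\eta$ small. The constants in the following exchange argument do not depend on $n$.

Let the middle contain $N\ge2$ principal strokes, with amplitudes $(r_j,s_j)$. Let $S$ be the sum of their delays and of the duration of the remainder in the middle. By Eqs. (19) and (23), $S\le e/\gamma$ and all these amplitudes lie within $C\sqrt e$ of $A_\epsilon$.

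An interval of the remainder that lasts a time $\theta$ starts at rest and has $|x''|\le2$, so it moves the oscillator by at most $\theta^2$. These displacements sum to at most $S^2$. In particular, successive principal strokes alternate in direction.

Replace the middle by the chain of $N$ two-bang strokes with the same two endpoints and with interior amplitudes $s_1,\dots,s_{N-1}$. Its excess is at most
$$\sum_jc_\epsilon(r_j,s_j)+CS^2\le\mathcal E_{\rm mid}-\gamma S+CS^2,$$
and its duration differs from the old one by $O(S)$. Restore the duration by shifting $s_1$ by $O(S)$. By the gradient bound in Eq. (19), this adds at most $C\sqrt e\,S$ to the excess.

The new path has the same endpoints and duration, and $I$ has changed by at most $(-\gamma+C\sqrt e)S$. For small $e$, minimality forces $S=0$. The middle is therefore exactly a chain of two-bang strokes.

Each stroke of the chain begins with the force that ended the previous one, so the force reverses once per stroke. Stroke $j$ lasts $\sqrt{8A}+O\big(\epsilon+c_\epsilon(r_j,s_j)^{1/2}\big)$. Summing and using the Cauchy–Schwarz inequality gives $N\sqrt{8A}=\tau_f+O(1+N\epsilon+\sqrt N)$.

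### G. Minimum non-conservative work

Put $\mathcal P(K)=\mu K\lambda_\epsilon=\mu\lambda K+O(1)$. For large $K$, this is exactly the largest mean power that a force bounded by $K$ can extract from a periodic motion. Indeed, every periodic motion has a point of rest, so Eq. (23) applies to one period. Equality holds for the two-bang oscillation of amplitude $A_\epsilon$.

In the original variables, Secs. III C–III F prove our main result.

**Result 3.** *Fix $\mu>0$ and any initial point $(x_0,v_0)$. There is a constant $C$ such that, whenever $K\ge C$ and $Kt_f^2\ge C$, the minimum over all admissible paths is attained and*
$$W_{\rm nc}^{\min}=-\mathcal P(K)\,t_f+\mu\Phi(x_0)\sqrt K+O(1+1/t_f).\tag{29}$$
*With $\eta=K^{-1/2}(1+1/t_f)$, every minimiser has the following properties.*

1. *Its final position satisfies $|x_f|=A+O(\sqrt\eta)$.*
2. *Between an initial and a final transient, each lasting at most $C/\sqrt K$, it is a chain of two-bang strokes. There the force takes only the values $\pm K$, and it reverses $t_f\sqrt{K/(8A)}\,[1+O(\sqrt\eta)]$ times.*

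For fixed $t_f$, Eqs. (15) and (29) give Eq. (3).

### H. Physical interpretation of the results

In this subsection we consider the van der Pol oscillator only.

For fixed $t_f$ and large $K$, the confined minimum (10) is non-negative, whereas the global minimum is close to $-0.5367\,\mu Kt_f$. Without a force bound, the infimum is $-\infty$ from every initial point. The endpoint changes too. For $x_0>1$ the confined optimum ends near $\min(x_0,x_m)$, while the global one always ends near $\pm1.2076$.

The function $g$ of Ref. [3] still measures the cost of coming from far away:
$$\Phi(y)=2\sqrt\lambda\,g(y)+O(1),\qquad y\to+\infty.$$
For the lower bound, use $hx'^2+\lambda\ge2\sqrt{\lambda h}\,|x'|$ until the path first reaches the position $R$ of Appendix B. By Eq. (B1), the rest of that stroke costs at least $-C_0$, and what follows has non-negative cost. For the upper bound, travel from $y$ to $2$ with speed $\min\{\sqrt{\lambda/h},\sqrt{2(y-x)},\sqrt{2(x-2)}\}$ and add $\Phi(2)$. This motion has $|x''|\le1$, and it differs from the speed $\sqrt{\lambda/h}$ only for a bounded time.

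Results 2 and 3 also show when Eq. (2) holds without confinement. Let $|x_0|>x_m$, so that $\Delta_a>\Delta>0$, and let $t_f$ be small enough. There are positive constants $\Theta_1,\Theta_2$, independent of $K$ and $t_f$, such that Eq. (2) holds for every admissible path if $Kt_f^2\le\Theta_1$, while $W_{\rm nc}^{\min}<0$ if $Kt_f^2\ge\Theta_2$.

The first range can be wide. Take the example of Ref. [3], with $\mu=0.1$, $(x_0,v_0)=(5,0)$ and $t_f=1$, and use the value $x_m\simeq2.0001$ [13]. Then $\Delta^2<100.56$ and $\Delta_a^2>109.19$. Energy balance bounds the top speed $w$ on $\Gamma$ by $w^2\le x_m^2+8\mu w/3$, so $B\le2w/3<1.5$. Also $M_K\le2K/3+3/4$. By Eq. (12), the speed limit (2) holds for all admissible paths whenever $K\le250$.

## IV. Generalisation of the results

### A. Liénard equation

The derivations of Results 1–3 use only (H), so these results hold for every Liénard oscillator with that property. The constants $A$ and $\lambda$ come from maximising the concave function (14). Like $\Phi$, they depend only on the damping profile $h$. At fixed $t_f$, the potential affects only the $O(1)$ term of the global minimum.

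Property (H) is more restrictive than the hypotheses of Ref. [3], because it requires smoothness and a damping that increases with $|x|$.

### B. Minimisation of the total work

The total work is $W=E_f-E_0+W_{\rm nc}$, and $E_f$ is bounded on $\Gamma$. Hence Eq. (29) also gives the minimum of $W$.

A minimiser of $W$ has $I\le\min I+C\epsilon$, so Eq. (28) applies to it. The exchange in Sec. III F leaves the final point, and thus $E_f$, unchanged. All of Result 3 therefore holds for the total work as well, under the same conditions.

## V. Conclusions and perspectives

For oscillators satisfying (H), and for large $K$ and $Kt_f^2$, we have found the minimum work of synchronisation over all paths, up to an error $O(1+1/t_f)$. The optimal protocol moves to the oscillation of greatest extractable power, follows it closely with a bang-bang force, and joins the limit cycle near a turning point of that oscillation. At fixed $t_f$ and large $K$, the three-stage protocol proposed in Ref. [3] is optimal for paths that start in $x>b$ and are confined to $x\ge b$.

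We have not found the exact force at which the global optimum first leaves the dissipative region. For $|x_0|>x_m$ and short times, our bounds place the breakdown of Eq. (2) at $K$ of order $t_f^{-2}$. The optimal protocol for weak forces, and the case of non-monotone damping, also remain open.

## Appendix A: The stroke inequality

We prove Eq. (17). The minimum defining $L(x,w)$ is attained at $v_*=\min(w,\sqrt{\lambda/h_+})$, and $\partial_xL=h'v_*$. Write $\bar v(x)=\sqrt{2(\ell-|x-m|)_+}$, and let $v_*(x)$ be the minimiser for $w=\bar v(x)$, extended by zero outside the stroke.

*Centring.* We have
$$\partial_mf=\int_0^\infty h'(x)\,[v_*(x)-v_*(-x)]\,dx.$$
For $m>0$ the bracket is non-negative, and it is positive for $|\ell-m|<x<\ell+m$. Since $f$ is even in $m$, it follows that $f(\ell,m)>f(\ell,0)$ for $m\ne0$.

*Centred strokes.* Set $m=0$, $w=\sqrt{2\ell}$ and
$$\varphi(\ell)=\tfrac12f(\ell,0)=\int_0^\ell L(\ell-y,\sqrt{2y})\,dy.$$
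This function is $C^1$ for $\ell>0$, with
$$\varphi'=h(0)w+\frac\lambda w+\int_0^\ell h'v_*\,dx.\tag{A1}$$

Let $\ell_1$ be the unique value of $\ell$ at which $\max_{[0,\ell]}h\bar v^2=\lambda$. For $\ell\le\ell_1$ we have $v_*=\bar v$, so
$$\varphi=w\,[\lambda-P(\ell)]\ge0.\tag{A2}$$

Now let $\ell\ge\ell_1$. Let $x_1\in(b,\ell)$ be the smallest positive point with $h\bar v^2=\lambda$, and put $v_1=\bar v(x_1)\in(0,w)$. Define
$$G=h(x_1)v_1+\int_{x_1}^\ell h'v_*\,dx\ \ge\ \frac\lambda{v_1},\qquad Z=\int_{v_1}^wh(\ell-v^2/2)\,dv.$$
On $[0,x_1]$ we have $v_*=\bar v$. Integrating by parts there turns Eq. (A1) into
$$\varphi'=\lambda/w+G+Z.$$

On $[x_1,\ell]$ the function $v_*$ is non-increasing, so $hv_*\le G$. At each point either $v_*=\bar v$ or $L=2hv_*$. In both cases $L\le2G+\lambda/\bar v$. Since $\ell-x_1=v_1^2/2$ and $\int_0^\ell dx/\bar v=w$,
$$\varphi\le Gv_1^2+\lambda w+\int_{v_1}^wh(\ell-v^2/2)\,v^2\,dv\le Gv_1^2+\lambda w+\theta Z.$$
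Here $\theta=(w^2+wv_1+v_1^2)/3$ is the mean of $v^2$ on $[v_1,w]$. The last step is Chebyshev's integral inequality, which applies because $h(\ell-v^2/2)$ decreases while $v^2$ increases.

Combining these relations with $G\ge\lambda/v_1$ and $\theta>v_1^2$ gives
$$\theta\varphi'-\varphi\ge\lambda\Big[\frac{\theta-v_1^2}{v_1}-\frac{w^2-\theta}w\Big]=\frac{\lambda(w-v_1)}3\Big(\frac w{v_1}-\frac{v_1}w\Big)>0.$$

Thus, for $\ell\ge\ell_1$, $\varphi\ge0$ implies $\varphi'>0$. If $\varphi(\ell_1)$ were zero, $\varphi$ would be negative just below $\ell_1$, contrary to Eq. (A2). Hence $\varphi>0$ on $[\ell_1,\infty)$.

Finally, the trial speed $\bar v$ gives $\varphi(A)\le0$, so $A<\ell_1$. This is the second claim in Eq. (17). By Eq. (A2), $A$ is the only zero of $\varphi$, and together with the centring step this proves the first claim.

## Appendix B: Strokes that are not principal

We prove Eq. (21). Put $\kappa=\min(1,\lambda/2)$, and let $Y=\int h_-x'^2\,d\tau=\int h_-v\,dx$. For small $\epsilon$, the cost $\int(hx'^2+\lambda_\epsilon)\,d\tau$ of a stroke is at least $\kappa D-Y$. If the stroke misses $(-b,b)$, then $Y=0$ and we are done. Assume from now on that it meets this interval.

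Fix $R>A$ such that $\kappa\int_{-R}^Rh_+\,dx\ge4\int_{-b}^bh_-\,dx$. On $[-R,R]$ and for small $\epsilon$, we have $|v\,dv/dx|\le2+v$. So $|dv/dx|\le3$ wherever $v\ge1$.

Let $w$ be the top speed of the stroke in $[-b,b]$, so that $Y\le w\int h_-\,dx$. If $w\ge12R+2$, the stroke covers $[-R,R]$ with $v\ge w/2$. Otherwise $Y\le C_0:=(12R+2)\int h_-\,dx$. In both cases
$$Y\le\frac\kappa2\int_{|x|\le R}h_+x'^2\,d\tau+C_0.\tag{B1}$$
The cost is therefore at least $\kappa D/4$ when $D\ge D_0:=4C_0/\kappa$.

Suppose instead that $D\le D_0$. The stroke then has bounded duration and, since $g\to\infty$, lies in a fixed bounded interval. For small $\epsilon$ we have $|x''|\le2+|x'|$ there. Hence the speed is bounded and $|x''|\le1+C\epsilon\le2$.

Let the stroke run from $m-\ell$ to $m+\ell$, so that $x'^2\le4\ell$. If $\ell\le\ell_0:=\kappa/(8|h(0)|)$, then $Y\le4\ell|h(0)|D\le\kappa D/2$, and the cost is at least $\kappa D/2$.

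If $\ell\ge\ell_0$, slow the stroke down by a factor $1+C\epsilon$. This gives a $0$-path and changes the cost by $O(\epsilon)$, so the original cost is at least $f(\ell,m)-C\epsilon$. Because the stroke is not principal, $(\ell,m)$ lies in a fixed compact subset of $\{\ell\ge\ell_0\}$ that excludes $(A,0)$. By Eq. (17), the continuous function $f$ has a positive minimum on this set. Since $D\le D_0$, Eq. (21) follows for small $\epsilon$ and $\gamma$.
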